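\documentclass[3p]{elsarticle}
\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
 \def\@oddfoot{}\let\@evenfoot\@oddfoot}
\makeatother

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A one-identity proof of a data-based stabilization condition\\
for single-input bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bisoffi, De Persis and Tesi gave a matrix condition whose solutions provide a stabilizing linear feedback for an unknown single-input discrete-time bilinear system, together with an ellipsoid contained in the basin of attraction. The condition uses noise-free data and a known bound on the norm of the bilinear coefficient. We prove their result, with unchanged hypotheses and conclusions, by evaluating the quadratic form of their matrix at one explicit vector. The value is the increment of the Lyapunov function plus two terms that are nonnegative on the ellipsoid. The proof needs no Schur complement, congruence transformation, Petersen's lemma or dualization.
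\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In direct data-driven control, a recorded trajectory takes the place of a model in the conditions from which a controller is computed. For linear systems, the trajectory-based representation of~\cite{willems} was turned in~\cite{formulas} into a parametrization of the closed loop by data, and from there into linear matrix inequalities.

Bisoffi, De Persis and Tesi~\cite{bdt} carried this program over to single-input discrete-time bilinear systems. Their main result, \cite[Prop.~1]{bdt}, starts from noise-free input-state data and a bound on the norm of the bilinear coefficient. It states that any solution of a $5\times5$ block matrix inequality and a linear equation yields a stabilizing gain and an ellipsoid inside the basin of attraction. Their proof builds on the model-based design of Khlebnikov~\cite{khlebnikov}, in which the state in the bilinear term is regarded as a norm-bounded uncertainty. It links the design condition to the Lyapunov inequality through two applications of Petersen's lemma~\cite{petersen}, four Schur complements and three block-diagonal congruences, one of which involves a matrix square root.

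Later works treat other settings, with different inequalities, by arguments of the same kind. Petersen's lemma is developed as a general tool for data-driven control in~\cite{bdtPetersen}. For bilinear systems with several inputs and noisy data, the proof of \cite[Thm.~2]{setpoint} applies that lemma twice and takes three Schur complements. The model-based design in \cite[Thm.~4]{gainscheduling} uses a linear fractional representation instead, and its proof combines two Schur complements, the dualization lemma and a theorem on gain scheduling. A recent overview of these designs, and of alternatives based on sums of squares, is~\cite{survey}. Each of these proofs transforms one matrix inequality into another until a Lyapunov condition is reached.

Here we leave the matrix of~\cite{bdt} as it is and evaluate its quadratic form once, at a vector built from the state and its successor. The ideas behind this step are classical. Adding terms of known sign to a Lyapunov increment is the elementary direction of the S-procedure \cite[\S 2.6.3]{boyd}, and using the successor state as a separate coordinate is familiar from~\cite{oliveira}. Testing a matrix inequality on a vector of signals is also standard; for bilinear systems it is done in the proof of \cite[Thm.~8]{gainscheduling}, after Schur complements and dualization.

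The contribution of this note is a vector that makes all preliminary transformations unnecessary, so that \cite[Prop.~1]{bdt} can be read off from one scalar identity. We are not aware of an earlier proof along these lines. The design condition and the theorem itself are due to~\cite{bdt}.

\textbf{Structure.} Section~\ref{sec:problem} recalls the setting and the design condition. Section~\ref{sec:proof} contains the identity and the proof of the main result. Section~\ref{sec:example} illustrates the identity on an example that can be checked by hand.

\textbf{Notation.} We write $|v|$ for the Euclidean norm of a vector and $\|A\|$ for the largest singular value of a matrix, so that $\|A^\top\|=\|A\|$. The column obtained by stacking $v_1,\dots,v_k$ is $(v_1,\dots,v_k)$.

\section{System description and design condition}
\label{sec:problem}

The setting of this section is that of~\cite{bdt}. The plant has state $x\in\real^n$, input $u\in\real$ and dynamics
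\begin{equation}
\label{sys}
x^+=Ax+Bu+Dxu,
\end{equation}
with unknown $A,D\in\real^{n\times n}$ and $B\in\real^n$. The only prior information is the following.

\begin{assumption}
\label{ass}
A number $\delta>0$ with $\|D\|\le\delta$ is given.
\end{assumption}

One noise-free trajectory of~\eqref{sys} is stored in the matrices
\begin{align*}
U_{0,T}&:=\begin{bmatrix}u(0)&\cdots&u(T-1)\end{bmatrix}, &
V_{0,T}&:=\begin{bmatrix}x(0)u(0)&\cdots&x(T-1)u(T-1)\end{bmatrix},\\
X_{0,T}&:=\begin{bmatrix}x(0)&\cdots&x(T-1)\end{bmatrix}, &
X_{1,T}&:=\begin{bmatrix}x(1)&\cdots&x(T)\end{bmatrix}.
\end{align*}
The design condition asks for $\epsilon_1,\epsilon_2\in\real$, $Y\in\real^{n\times T}$ and $P=P^\top\in\real^{n\times n}$ such that
\begin{equation}
\label{cond}
\mathcal M\prec0,\qquad P=X_{0,T}Y^\top,
\end{equation}
where
\begin{equation}
\label{M}
\mathcal M:=
\begin{bmatrix}
-P & 0 & YU_{0,T}^\top & YX_{1,T}^\top & -\delta YV_{0,T}^\top\\
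0 & -\epsilon_1P & 0 & 0 & \delta\epsilon_1P\\
U_{0,T}Y^\top & 0 & -\epsilon_1 & 0 & 0\\
X_{1,T}Y^\top & 0 & 0 & -P+\epsilon_2I & 0\\
-\delta V_{0,T}Y^\top & \delta\epsilon_1P & 0 & 0 & -\epsilon_2I
\end{bmatrix}.
\end{equation}
If $\mathcal M\prec0$, its diagonal blocks show that $P\succ0$, $\epsilon_1>0$ and $\epsilon_2>0$. A solution of~\eqref{cond} therefore defines
\begin{equation}
\label{defs}
\begin{gathered}
Q:=P^{-1},\qquad G_K:=Y^\top Q,\qquad K:=U_{0,T}G_K,\\
V(x):=x^\top Qx,\qquad \mathcal E_Q:=\{x\in\real^n\colon V(x)\le1\}.
\end{gathered}
\end{equation}

As in~\cite{formulas,bdt}, the equality in~\eqref{cond} serves to remove $A$ and $B$ from the closed loop. By~\eqref{sys}, the data obey $X_{1,T}-DV_{0,T}=AX_{0,T}+BU_{0,T}$. Since $X_{0,T}G_K=I$, multiplication by $G_K$ gives $(X_{1,T}-DV_{0,T})G_K=A+BK$. Hence \eqref{sys} with $u=Kx$ reads
\begin{equation}
\label{loop}
x^+=X_{1,T}G_Kx-DV_{0,T}G_Kx+Dxu=g_D(x)x,
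\end{equation}
where $g_D(x):=(X_{1,T}-DV_{0,T}+DxU_{0,T})G_K$. What remains to be done is stated next.

\begin{problem}
\label{problem}
Deduce from Assumption~\ref{ass} and~\eqref{cond} that $V$ strictly decreases along~\eqref{loop} on $\mathcal E_Q\setminus\{0\}$, and that the origin is asymptotically stable and attracts every point of $\mathcal E_Q$.
\end{problem}

\section{Direct proof of the guaranteed basin of attraction}
\label{sec:proof}

The three summands of $x^+$ in~\eqref{loop} correspond to the blocks $(4,1)$, $(5,1)$ and $(5,2)$ of $\mathcal M$. The vector in the next lemma is chosen so that these three blocks reassemble $x^+$. The dynamics then enter only once, and linearly, and $V(x^+)$ never has to be expanded.

\begin{lemma}
\label{lem}
Take a solution of~\eqref{cond} and any $x\in\real^n$. With $u:=Kx$, $x^+:=g_D(x)x$ and $w:=Qx^+$, let
\begin{equation}
\label{xi}
\xi:=\Bigl(Qx,\ \frac{u}{\epsilon_1}Qx,\ \frac{u}{\epsilon_1},\ w,\ \frac1\delta D^\top w\Bigr).
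\end{equation}
Then
\begin{equation}
\label{identity}
\xi^\top\mathcal M\xi
=V(x^+)-V(x)
+\frac{u^2}{\epsilon_1}\bigl(1-V(x)\bigr)
+\epsilon_2\Bigl(|w|^2-\frac{|D^\top w|^2}{\delta^2}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $PQ=I$, the five diagonal blocks of $\mathcal M$ contribute, in order,
\[
-V(x)-\frac{u^2}{\epsilon_1}V(x)-\frac{u^2}{\epsilon_1}
+\bigl(-V(x^+)+\epsilon_2|w|^2\bigr)-\epsilon_2\frac{|D^\top w|^2}{\delta^2}.
\]
The nonzero blocks below the diagonal are $(3,1)$, $(4,1)$, $(5,1)$ and $(5,2)$, and each counts twice. By $Y^\top Q=G_K$, $U_{0,T}G_Kx=u$ and~\eqref{loop}, they contribute, in order,
\[
\frac{2u^2}{\epsilon_1}+2w^\top\bigl(X_{1,T}G_Kx-DV_{0,T}G_Kx+Dxu\bigr)
=\frac{2u^2}{\epsilon_1}+2V(x^+).
\]
The sum of the two contributions is~\eqref{identity}.
\end{proof}

Problem~\ref{problem} is now a matter of reading the signs in~\eqref{identity}. This gives the main result.

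\begin{proposition}[{\cite[Prop.~1]{bdt}}]
\label{prop}
Let Assumption~\ref{ass} hold, and let $\epsilon_1$, $\epsilon_2$, $Y$, $P$ solve~\eqref{cond}. With the definitions in~\eqref{defs}:
\begin{enumerate}[(i)]
\item $V(g_D(x)x)-V(x)<0$ for every $x\in\mathcal E_Q\setminus\{0\}$;
\item the feedback $u=Kx=U_{0,T}Y^\top(X_{0,T}Y^\top)^{-1}x$ makes the origin of~\eqref{sys} asymptotically stable, and $\mathcal E_Q$ lies in its basin of attraction.
\end{enumerate}
\end{proposition}

\begin{proof}
As $\mathcal M\prec0$, there is $\alpha\in(0,1)$ with $\mathcal M\preceq-\alpha\|P\|I$. Let $x\in\mathcal E_Q$. The last two terms of~\eqref{identity} are nonnegative because $\epsilon_1,\epsilon_2>0$, $V(x)\le1$ and $\|D^\top\|\le\delta$. The first block of $\xi$ is $Qx$, and $V(x)=(Qx)^\top P(Qx)$, so
\begin{equation}
\label{decrease}
V(x^+)-V(x)\le\xi^\top\mathcal M\xi\le-\alpha\|P\|\,|Qx|^2\le-\alpha V(x).
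\end{equation}
This proves~(i). By~\eqref{decrease} and induction, a closed-loop solution with $x(0)\in\mathcal E_Q$ stays in $\mathcal E_Q$ and satisfies
\begin{equation}
\label{decay}
V(x(k))\le(1-\alpha)^kV(x(0))\qquad\text{for all }k\ge0.
\end{equation}
Since $\sqrt V$ is a norm and $\mathcal E_Q$ is its unit ball, (ii) follows.
\end{proof}

The proof of the main result is complete at this point. It covers every solution of~\eqref{cond}, in particular one that maximizes $\log\det P$ as in \cite[Cor.~1]{bdt}. The next corollary records that the stability obtained is already exponential, and recovers the prescribed rate of \cite[Cor.~2]{bdt}.

\begin{corollary}
Under the hypotheses of Proposition~\ref{prop}, the origin of the closed loop is exponentially stable for initial states in $\mathcal E_Q$. If, for some $\mu\in(0,1)$, the matrix $\mathcal M$ remains negative definite when its $(1,1)$ block is changed to $-\mu P$, then $V(g_D(x)x)<\mu V(x)$ on $\mathcal E_Q\setminus\{0\}$.
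\end{corollary}

\begin{proof}
The first claim is~\eqref{decay}. For the second, the change of block turns $V(x^+)-V(x)$ in~\eqref{identity} into $V(x^+)-\mu V(x)$ and leaves the two nonnegative terms as they are. Moreover, $\xi\ne0$ when $x\ne0$.
\end{proof}

We close the section by relating the argument to the original one.

\begin{remark}
The proof in~\cite{bdt} passes through the stronger statement that $g_D(x)^\top Qg_D(x)\prec Q$ for all $x\in\mathcal E_Q$. The same computation gives this too. For $y\ne0$, use~\eqref{xi} with $u:=Ky$ and $w:=Qg_D(x)y$, and replace the first block of $\xi$, and only that one, by $Qy$. Then \eqref{identity} holds with $V(g_D(x)y)-V(y)$ in place of $V(x^+)-V(x)$, so this difference is negative.
\end{remark}

\begin{remark}
Parts of~\eqref{xi} will be recognized from textbook arguments. The pair $(Qx,Qx^+)$ underlies the Schur complement form of the Lyapunov inequality for linear systems, and the pair $(w,D^\top w/\delta)$ underlies the sufficiency part of Petersen's lemma. The saving comes from using them together with the second and third blocks of $\xi$, so that no intermediate matrix has to be formed. The identity also displays the role of the two scalars: $1/\epsilon_1$ is the multiplier of the constraint $V(x)\le1$, and $\epsilon_2$ is the multiplier of the bound in Assumption~\ref{ass}.
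\end{remark}

\section{Numerical example}
\label{sec:example}

The following example is only an illustration, chosen so that every term of~\eqref{identity} is nonzero. Let $n=1$, $A=\frac32$, $B=\frac94$, $D=\frac14$ and $\delta=\frac12$. The inputs $u(0)=-1$, $u(1)=0$ applied from $x(0)=1$ produce
\[
U_{0,2}=V_{0,2}=\begin{bmatrix}-1&0\end{bmatrix},\qquad
X_{0,2}=\begin{bmatrix}1&-1\end{bmatrix},\qquad
X_{1,2}=\begin{bmatrix}-1&-\frac32\end{bmatrix}.
\]
Take $Y=\begin{bmatrix}\frac12&-\frac12\end{bmatrix}$, $P=1$, $\epsilon_1=1$ and $\epsilon_2=\frac12$. Then $P=X_{0,2}Y^\top$ and, for all $z\in\real^5$,
\[
-z^\top\mathcal Mz=\tfrac38z_1^2+\bigl(z_2-\tfrac12z_5\bigr)^2+\bigl(z_3+\tfrac12z_1\bigr)^2
+\tfrac12\bigl(z_4-\tfrac12z_1\bigr)^2+\tfrac14(z_5-z_1)^2,
\]
so \eqref{cond} holds. The gain is $K=-\frac12$, the closed loop is $x^+=(3x-x^2)/8$, and $\mathcal E_Q=[-1,1]$.

At $x=\frac12$ we have $u=-\frac14$, $x^+=\frac5{32}$ and $\xi=\frac1{64}(32,-8,-16,10,5)$. The sum of squares above gives $\xi^\top\mathcal M\xi=-1389/8192$. On the right of~\eqref{identity}, the Lyapunov increment is $-1848/8192$ and the two nonnegative terms are $384/8192$ and $75/8192$, which add up to the same value.

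\section{Conclusions}

For single-input discrete-time bilinear systems with noise-free data and a known bound on $\|D\|$, the stabilization result of~\cite{bdt} follows from the identity~\eqref{identity}. The same identity gives exponential decay on the ellipsoid and the version with a prescribed rate.

Noisy data and multiple inputs were not considered here. A natural next step is to look for similar vectors for the inequalities of~\cite{setpoint,gainscheduling}.

\end{document}
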